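\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large Shared Data Wear Out: The Tradeoff Between Shared Samples and Communication Rounds in Non-convex Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common remedy for non-i.i.d.\ data in federated and swarm learning is to give all workers a small shared dataset and to consult it in every round. We determine, up to logarithmic factors, how many rounds such a dataset can save on smooth non-convex problems when the model dimension is unrestricted. Let $n=L\Delta/\eps^2$ be the order of the number of rounds that gradient descent needs to reach an $\eps$-stationary point, where $L$ is the mean-square smoothness and $\Delta$ is the initial gap. With $m$ shared samples, the optimal number of rounds is $\min\{n,n^2/m\}$ until $m$ reaches $L\Delta\sigma/\eps^3$, where $\sigma^2$ is the gradient variance. It then drops to a constant. The optimum is attained by using each shared sample in one step and discarding it. The lower bound holds for every randomized algorithm, with any prescribed number of local steps, unlimited bandwidth, and complete knowledge of the shared loss functions. Thus fewer than about $n$ shared samples give no polynomial speedup, whereas for convex losses they are known to give a speedup of $\sqrt m$. The case of zero rounds shows that the rates $\eps^{-3}$ and $\eps^{-4}$ of non-convex stochastic optimization, known to be optimal in oracle calls, are also optimal in samples, even with unlimited computation.
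\end{abstract}

\begin{IEEEkeywords}
Distributed swarm learning, federated learning, shared dataset, non-i.i.d.\ data, non-convex optimization, lower bounds, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
When workers hold data from different distributions, their local gradients say little about the global objective, and they must communicate often. Zhao \emph{et al.}~\cite{zhao} proposed to ease this problem by distributing a small sample of the pooled data to everyone. The distributed swarm learning method CB-DSL of Fan, Wang, Huo and Tian~\cite{fan} is built around such a sample. Its workers train on one part of it and score their models on the other, in every round, and about $1\%$ of the data is reported to be enough in simulations. The analysis in~\cite{fan} relates the benefit to a distance between label distributions. It leaves a basic question open: how many rounds can $m$ shared samples save, under the best possible use?

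There is good reason to expect a large saving. At any fixed pair of points, $m$ samples predict the change of the global gradient with an error $\sqrt m$ times smaller than the smoothness bound. If this stayed true along the trajectory, a worker could move $\sqrt m$ times farther between two rounds. The difficulty is that the trajectory depends on the samples. This can be overcome when the dimension is small~\cite{hendrikx}, and in every dimension when the losses are convex~\cite{jin}. The models that motivate swarm learning are non-convex and have many more parameters than there are shared samples.

We show that in this setting no such guarantee exists. A learning problem can force every algorithm to spend its shared samples as it advances, and a spent sample is of no further use. Our contributions are as follows.
\begin{itemize}
\item We find the tradeoff between shared samples and rounds up to logarithmic factors, under mean-square smoothness and also under smoothness of the local objectives alone. In both cases it is optimal to use every sample in only one step.
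\item We show that fewer than about $L\Delta/\eps^2$ shared samples improve on gradient descent by at most a polylogarithmic factor. This holds with two workers, and even when every individual loss is smooth.
\item We deduce that finding an $\eps$-stationary point requires $\tilde\Omega(L\Delta\sigma/\eps^3)$ samples under mean-square smoothness and $\tilde\Omega(L\Delta\sigma^2/\eps^4)$ samples without it. The lower bounds of~\cite{arjevani} charge for each oracle call. Ours charge only for data.
\end{itemize}
The hard problems have finite but enormous dimension. The results therefore concern guarantees that do not depend on the dimension, such as the usual convergence bounds for federated learning.

Section II discusses earlier work. Section III defines the class of algorithms. Section IV gives the upper bound, Section V gives the lower bound, and Section VI concludes. The proofs are in the appendices.

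\emph{Notations:} $\|\cdot\|$ is the Euclidean or Hilbert norm of a vector and the operator norm of a matrix. $\mathrm D^k$ is the $k$-th derivative and $\otimes$ is the tensor product. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A tilde, as in $\tilde\Theta$, hides logarithmic factors.

\section{Related Work}
Without shared data, $\Theta(L\Delta/\eps^2)$ gradient evaluations are needed to find a stationary point~\cite{carmon}. Lower bounds for heterogeneous workers are obtained by giving alternate links of a chain to different workers~\cite{as,patel}. We use the same division. Those chains do not resist shared data, because a few complete loss functions reveal all their links.

For convex problems, a subsample held by the server can serve as a preconditioner~\cite{hendrikx}. Jin, Karmarkar, Sidford and Wang~\cite{jin} showed how to reuse the same samples across the subproblems of a variance-reduced method. In our terms, for condition number $\kappa$, their result gives $\tilde O(1+\sqrt{\kappa/m})$ rounds from $\tilde O(m)$ shared samples. Foster \emph{et al.}~\cite{foster} distinguished the oracle complexity of making the gradient small from its sample complexity, where whole loss functions are observed, and characterized both for convex objectives.

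The closest non-convex result is that of Arjevani \emph{et al.}~\cite{arjevani}. They proved that the rate $\eps^{-4}$ of stochastic gradient descent~\cite{ghadimi} and the rate $\eps^{-3}$ of recursive variance reduction~\cite{sarah,spider} are optimal in the number of oracle calls. In their construction a sample reveals the next link with a small probability. One informative sample reveals the entire chain if it can be examined at no cost. To our knowledge, these rates were not previously known to be necessary in samples. We borrow their device of making most samples uninformative, but the core of our argument is different.

That an accurate estimate must correlate with the data behind it is the principle of fingerprinting arguments~\cite{dwork,lyu}. It underlies the lower bounds for adaptive data analysis~\cite{hu,su}. There, an outside analyst knows the distribution and picks queries after seeing answers. Removing the analyst's extra knowledge is known to be delicate~\cite{elder,nst}. We have no analyst: the losses are fixed in advance and the algorithm can inspect them everywhere. Our construction also adapts the typical-subspace projections of quantum information theory~\cite{schumacher}, Bourgain's embedding of trees in Hilbert space~\cite{bourgain}, and Lasry--Lions regularization~\cite{ll}.

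\section{Distributed Learning with a Shared Dataset}
There are $U\ge2$ workers and a parameter server (PS). We identify a data sample with its differentiable loss function $f:\R^d\to\R$. Worker $i$ has a data distribution $\mathcal P_i$, and the pooled distribution is $\mathcal P=\frac1U\sum_i\mathcal P_i$. The local and global objectives are
\[
F_i(w)=\E_{f\sim\mathcal P_i}f(w),\qquad F(w)=\frac1U\sum_{i=1}^UF_i(w).
\]
The goal is to output $\hat w$ with $\|\nabla F(\hat w)\|\le\eps$ with probability at least $2/3$.

\subsection{The Class of Algorithms}
The shared dataset consists of $m$ independent draws from $\mathcal P$. Everyone knows these $m$ functions completely, and computation on them is free. In each \emph{round}, worker $i$ evaluates $(F_i,\nabla F_i)$ exactly at up to $Q$ points. It chooses these points one after another, by any randomized rule based on what it knows. At the end of the round, all points and answers become public. After the last round, the PS outputs any function of the public information.

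The number $Q$ is arbitrary but finite. There is no span assumption and no limit on message length. The class contains federated averaging and CB-DSL with exact local gradients, since scoring, best-worker selection and swarm moves are computations on public information. Workers access their private data only through $F_i$, so they cannot enlarge the shared dataset.

\subsection{Single Use of the Shared Samples}
Algorithm~\ref{alg} is the recursive gradient method of~\cite{sarah,spider}. Its exact gradients come from communication and its corrections come from the shared dataset.

\begin{algorithm}[!htb]
\caption{Single use of the shared dataset}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w_0=0$, number of steps $N$, period $k$
\FOR{$t=0,\dots,N-1$}
\IF{$k$ divides $t$}
\STATE use one round to obtain $v_t=\nabla F(w_t)$
\ELSE
\STATE take $k$ unused shared samples $f_1,\dots,f_k$
\STATE $v_t=v_{t-1}+\frac1k\sum_{z=1}^k[\nabla f_z(w_t)-\nabla f_z(w_{t-1})]$
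\ENDIF
\STATE $w_{t+1}=w_t-v_t/(2L)$
\ENDFOR
\STATE output a uniformly random point among $w_0,\dots,w_{N-1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Assumption and Definition}
\begin{assumption}\label{a1}
(Gap and variance): $F(0)-\inf F\le\Delta$, and $\E_{f\sim\mathcal P}\|\nabla f(w)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.
\end{assumption}
\begin{assumption}\label{a2}
(Smoothness): Every $\nabla F_i$ is $L$-Lipschitz. We consider three increasingly restrictive cases.
\begin{itemize}
\item[(W)] Nothing more is assumed.
\item[(M)] $\E_{f\sim\mathcal P}\|\nabla f(w)-\nabla f(w')\|^2\le L^2\|w-w'\|^2$ for all $w,w'$.
\item[(I)] Every individual $\nabla f$ is $L$-Lipschitz.
\end{itemize}
\end{assumption}
The results depend on two dimensionless parameters, both assumed to be at least $1$:
\[
n=\frac{L\Delta}{\eps^2},\qquad b=\frac{\sigma^2}{\eps^2}.
\]

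\subsection{Convergence Bound}
The following bounds come from the standard analysis of~\cite{ghadimi,sarah,spider}. We include them to show that our lower bound is tight.

\begin{theorem}\label{t1}
The following hold in every dimension, with $Q=1$.
\begin{enumerate}
\item Under (W), $Cn$ rounds suffice. No round is needed if $m\ge Cnb$.
\item Under (M), $C(1+\min\{n,n^2/m\})$ rounds suffice. No round is needed if $m\ge C(b+n\sqrt b)$. In particular, $C$ rounds suffice if $m\ge Cn\min\{\sqrt b,n\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} gains nothing until it has about one fresh sample per step. If the samples could be reused as in the convex case, one would expect $n/\sqrt m$ rounds. At $m=n$ this is the difference between $n$ and $\sqrt n$ rounds.
\end{remark}

\section{Lower Bound Analysis for the Case of Non-i.i.d.\ Data}
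Say that \emph{more than $R$ rounds are necessary} if, for every $U\ge2$ and every $Q$, there is a dimension $d$ in which each $R$-round algorithm fails the goal on some problem satisfying the assumptions. Our main result is the following.

\begin{theorem}\label{t2}
There are absolute constants $c,C>0$ such that the following hold whenever $n\ge C$ and $b\ge C\ln^6n$.
\begin{enumerate}
\item Under (W), if $m\le c\,nb/\ln^{14}n$, more than $c\,n/\ln^8n$ rounds are necessary.
\item Under (M), if $m\le c\,n\min\{\sqrt b,n\}/\ln^{16}n$, more than
\[
\frac{c}{\ln^{16}n}\,\min\Big\{n,\frac{n^2}{m}\Big\}
\]
rounds are necessary.
\item Under (I), if $m\le c\,n/\ln^8n$, more than $c\,n/\ln^8n$ rounds are necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

An algorithm with no rounds is an arbitrary estimator based on $m$ loss functions. The two theorems therefore give a statement that involves no communication.

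\begin{corollary}\label{cor}
Let $n\ge C$ and $b\ge C\ln^6n$. With unlimited computation and unrestricted dimension, the number of samples needed to find an $\eps$-stationary point is $\tilde\Theta(L\Delta\sigma^2/\eps^4)$ under (W). If $b\le n^2$, it is $\tilde\Theta(L\Delta\sigma/\eps^3)$ under (M).
\end{corollary}

\begin{remark}
Fix $L,\Delta,\sigma$ and let $\eps\to0$. Up to logarithms, case (M) has three regimes. For $m\le\eps^{-2}$, the optimum is $\eps^{-2}$ rounds. For $\eps^{-2}\le m\ll\eps^{-3}$, it is $\eps^{-4}/m$ rounds. Near $m=\eps^{-3}$, it falls from $\eps^{-1}$ to zero. In case (W), the shared dataset gives no polynomial saving until it is large enough to replace the workers altogether.
\end{remark}

\begin{remark}
The proof rests on a simple fact about Gaussian means. Let $\theta$ and $\xi_1,\dots,\xi_k$ be independent isotropic Gaussian vectors of norm about $1$ in high dimension, and suppose we see the vectors $\theta+\xi_z$. The vector $\theta-\sum_z\xi_z$ is independent of them. So any bounded $x$ that we compute satisfies $\ip{x}{\theta}\approx\sum_z\ip{x}{\xi_z}$. If $\ip x\theta\approx1$, then $\ip{x}{\theta+\xi_z}$ differs noticeably from $1$ for some $z$. Sample $z$ can detect this by itself, without knowing $\theta$. We chain many such equations, and a sample that detects a discrepancy carries almost no information about the later ones. We then turn the chain into a smooth function all of whose approximate stationary points encode solutions.
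\end{remark}

\begin{remark}
Theorem~\ref{t2} does not contradict the simulations in~\cite{fan}. It shows that a polynomial speedup from a small shared dataset cannot be derived from smoothness and bounded variance alone. An explanation must use convexity, the dimension, or some other structure of the model.
\end{remark}

\section{Conclusion}
For smooth non-convex learning in unrestricted dimension, reusing shared samples improves the worst case by at most logarithmic factors under (W) and (M). This settles the tradeoff between shared data and rounds in these cases, as well as the sample complexity of finding stationary points. Two questions remain. Our dimension is at least doubly exponential in the length of the chain, and we do not know whether polynomial dimension is enough. Under (I), our bounds match only for $m$ up to about $n$.

\appendices
\section{Proof of Theorem~\ref{t1}}\label{appA}
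Let $e_t=v_t-\nabla F(w_t)$. Since $F$ is $L$-smooth,
\[
F(w_{t+1})\le F(w_t)-\frac1{4L}\Big(\|\nabla F(w_t)\|^2+\tfrac12\|v_t\|^2-\|e_t\|^2\Big).
\]
Within a period, $e_t$ is a martingale that starts at zero. Under (M), its increment at time $t$ has conditional second moment at most $\|v_{t-1}\|^2/(4k)$. Each increment affects at most $k$ steps, so $\sum_t\E\|e_t\|^2\le\frac14\sum_t\E\|v_t\|^2$. Summing gives $\E\|\nabla F(\hat w)\|^2\le4L\Delta/N\le\eps^2/6$ for $N=\lceil24n\rceil$.

Take $k=\max\{1,\lfloor m/N\rfloor\}$. The algorithm uses at most $m$ samples and $\lceil N/k\rceil$ rounds. For $k=1$ it uses no samples and needs only (W).

To use no rounds, replace each exact gradient by an average over $\lceil6b\rceil$ unused samples. This adds at most $\eps^2/6$ to the bound. The choice $k=\lceil\sqrt b\rceil$ uses $O(b+n\sqrt b)$ samples. The choice $k=1$ uses $O(nb)$ samples and needs only (W). In all cases, Markov's inequality gives success probability at least $2/3$. The last claim follows by treating $b\le n^2$ and $b>n^2$ separately. \hfill$\square$

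\section{Proof of Theorem~\ref{t2}}\label{appB}
Throughout, $T$ is an even integer larger than an absolute constant $T_0$. Put
\begin{gather*}
\delta=T^{-3},\qquad M=T^8,\qquad \eta=2e^{-T^2/64},\qquad K=\ln T,\\
\nu=\lceil10\log_2T\rceil,\qquad \ell=2^{-\nu},\qquad J=\nu(T+1)+2,\qquad Q'=UQJT+1.
\end{gather*}
Subsections A and B construct a chain of $T$ equations and show that it is hard to solve. Subsections C--E turn it into a smooth function. Subsection F completes the proof.

\subsection{The Chain and Its Samples}
Let $x=(x_1,\dots,x_T)$ with $x_t\in\R^{D_t}$. Define unit vectors recursively by $\phi_0=1\in\R$ and
\[
s_t=\frac{(1,x_t,\phi_{t-1})}{\sqrt{2+\|x_t\|^2}},\qquad \phi_t=s_t^{\otimes2M}.
\]
Let $N_t$ be the dimension of the space containing $\phi_t$. Let $\Theta_1,\dots,\Theta_T$ be independent matrices, where $\Theta_t$ has size $D_t\times N_{t-1}$ and independent $\mathcal N(0,1/D_t)$ entries. The residual of \emph{stage} $t$ is
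\[
\rho_t(x)=\ip{x_t}{\Theta_t\phi_{t-1}}-1 .
\]
We call $x$ a \emph{solution} if $\|x_t\|\le2$ and $|\rho_t(x)|\le\delta$ for all $t$.

Call a matrix \emph{regular} if its singular values lie in $[3/4,2]$. We choose $D_1,D_2,\dots$ in turn, each so large that
\begin{itemize}
\item $\Theta_t$ is regular except with probability $\eta/T^2$;
\item a $\mathcal N(0,9/D_t)$ variable exceeds $\eta$ in modulus with probability at most $\eta/T$;
\item $D_t\ge T^6Q'N_{t-1}$.
\end{itemize}

For a symmetric matrix $A$, let $\bar A=\frac1M\sum_{k=1}^MI^{\otimes(k-1)}\otimes A\otimes I^{\otimes(M-k)}$. Let $\Lambda(A)$ be the orthogonal projection onto the eigenspaces of $\bar A$ with eigenvalues in $[-\delta,\delta]$.

\begin{lemma}\label{test}
Let $\|A\|\le2$ and $\|s\|=1$. If $|\ip s{As}|\le\delta/2$, then $\|(I-\Lambda(A))s^{\otimes M}\|\le\eta$. If $|\ip s{As}|\ge2\delta$, then $\|\Lambda(A)s^{\otimes M}\|\le\eta$.
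\end{lemma}
\begin{proof}
Expand $s$ in an eigenbasis of $A$. Then $\|\Lambda(A)s^{\otimes M}\|^2$ is the probability that an average of $M$ independent variables in $[-2,2]$, each with mean $\ip s{As}$, lies in $[-\delta,\delta]$. By Hoeffding's inequality, a deviation of $\delta/2$ has probability at most $2e^{-M\delta^2/32}\le\eta^2$.
\end{proof}

Write $t\equiv i$ when $t$ and $i$ have the same parity. A \emph{sample of type} $i\in\{1,2\}$ is generated as follows. Draw an independent copy $\Xi_t$ of the Gaussian matrix of each stage. Start from $\Pi_1=1$, and for $t=1,\dots,T$ proceed as below.
\begin{itemize}
\item If $t\equiv i$, put $Z_t=(\Theta_t+\Xi_t)\Pi_t$. Let $A_t$ be the symmetric matrix of the quadratic form $(a,x,\phi)\mapsto\ip x{Z_t\phi}-a^2$. If $t\not\equiv i$, put $Z_t=0$ and $A_t=0$.
\item Let $A'_t$ be the matrix of the form $(a,x,\phi)\mapsto\|(I-\Pi_t)\phi\|^2$.
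\item Put $\Pi_{t+1}=\Lambda(A_t)\otimes\Lambda(A'_t)$.
\end{itemize}
The sample is its type together with $Z=(Z_t)_t$. The orthogonal projection $\Pi_t$ is determined by the type and $Z_1,\dots,Z_{t-1}$. If $\Theta_t$ and $\Xi_t$ are regular, then $\|Z_t\|\le4$ and $\|A_t\|\le2$.

\subsection{Each Sample Pays for Only One Stage}
Consider the following game. A player receives $k$ samples of fixed types, independent given $\Theta$. It then plays $2R$ \emph{phases}, which are alternately odd and even. In a phase it adaptively submits \emph{probes} $x$. For each probe it learns $\Theta_t\phi_{t-1}(x)$ and $\Theta_t^\top x_t$ for all $t$ of the parity of the phase. We say that the phase is \emph{blind} to the other stages. The player's output counts as the only probe of a last phase $2R+1$, which is blind to all stages. There are at most $Q'$ probes in total.

\begin{lemma}\label{game}
If $k+2R<T/2$, the output is a solution with probability at most $1/T$.
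\end{lemma}
\begin{proof}
We may assume that the player is deterministic. Let $X^r_t$ be the span of the $t$-th blocks of all probes in phases $1,\dots,r$. For $r\ge1$ put
\[
\mathcal T^r_0=\R,\qquad \mathcal T^r_t=(\R\oplus X^r_t\oplus\mathcal T^r_{t-1})^{\otimes2M},
\]
and put $\mathcal T^0_t=\{0\}$. Then $\mathcal T^r_t$ contains $\phi_t(x)$ for every probe $x$ in phases $1,\dots,r$. With sums over the samples $z$ whose type has the parity of $t$, define
\begin{equation}\label{Y}
Y_t=\Theta_t-\sum_z\Xi_{z,t}\Pi_{z,t}=\Theta_t-\sum_z(Z_{z,t}-\Theta_t\Pi_{z,t}).
\end{equation}

\emph{Step 1: the player cannot correlate with $Y_t$.} Everything the player sees is an adaptively chosen linear measurement of the Gaussian vector $(\Theta,\Xi)$. This includes the samples, revealed in order of $t$. Consider a linear functional whose coefficients are determined by the past and are orthogonal, in the covariance inner product, to those of all past measurements. By successive Gaussian conditioning, it has its prior distribution given the past.

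Fix $t$. Apply the Gram--Schmidt process to the $t$-th blocks of the probes, in order. This gives vectors $u_1,u_2,\dots$, each of norm $1$ or $0$. Let $\mathcal G_a$ be the span of $\phi_{t-1}(x)$ over the probes $x$ that precede probe $a$ and were answered at stage $t$. For $\phi\perp\mathcal G_a$, consider the functional $\ip{u_a}{Y_t\phi}$ just before probe $a$ is answered.
\begin{itemize}
\item Its covariance with a sample measurement $\ip{x'}{Z_{z,t}\phi'}$ is
\[
D_t^{-1}\ip{u_a}{x'}\big(\ip\phi{\Pi_{z,t}\phi'}-\ip{\Pi_{z,t}\phi}{\Pi_{z,t}\phi'}\big)=0.
\]
\item It is orthogonal to the earlier answers $\Theta_t\phi_{t-1}(x)$, because $\phi\perp\mathcal G_a$.
\item It is orthogonal to the earlier answers $\Theta_t^\top x_t$, by the choice of $u_a$.
\end{itemize}
Measurements at other stages involve other Gaussian coordinates. Hence the projection of $Y_t^\top u_a$ onto $\mathcal G_a^\perp$ has expected squared norm at most $(1+k)N_{t-1}/D_t$. The sum over $a$ of these squared norms has expectation at most $T^{-5}$. With probability at least $1-T^{-2}$, the sum is at most $T^{-2}$ for every $t$.

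If phase $r$ is blind to stage $t$, then $\mathcal G_a\subseteq\mathcal T^{r-1}_{t-1}$ for every probe $a$ in phases $1,\dots,r$. For such $r$ and $t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{fresh}
|\ip{x'}{Y_t\phi'}|\le\|x'\|\,\|\phi'\|/T\qquad\text{for all }x'\in X^r_t,\ \phi'\perp\mathcal T^{r-1}_{t-1}.
\end{equation}
Assume from now on that this holds and that all $\Theta_t$ and $\Xi_{z,t}$ are regular. The probability is at least $1-1/T$. Suppose that the output $x$ is a solution. We derive a contradiction, evaluating all $s_t$ and $\phi_t$ at $x$.

\emph{Step 2: failure is permanent.} Say that a sample \emph{passes} stage $t$ if $|\ip{s_t}{A_ts_t}|<2\delta$ and $\ip{s_t}{A'_ts_t}<2\delta$. If it fails, Lemma~\ref{test} gives $\|\Pi_{t+1}\phi_t\|\le\eta$. Then $\ip{s_{t+1}}{A'_{t+1}s_{t+1}}\ge(1-\eta^2)/6$, so it also fails stage $t+1$.

Say that phase $r$ \emph{passes} stage $t$ if
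\[
\dist(x_t,X^r_t)^2+\dist(\phi_{t-1},\mathcal T^r_{t-1})^2\le\delta .
\]
If it fails, the projection of $\phi_t$ onto $\mathcal T^r_t$ has norm at most $(1-\delta/6)^M\le\eta$. So it also fails stage $t+1$. The last phase passes every stage.

There are thus at most $k+2R<T/2$ stages at which some sample or phase fails for the first time. One of the pairs $\{1,2\},\dots,\{T-1,T\}$ contains no such stage. Let $r$ be the first phase that passes the stages of this pair, and let $t$ be a stage of the pair to which $r$ is blind. Every sample or phase either passes stage $t$ or has already failed stage $t-1$.

\emph{Step 3: two evaluations of $\ip{x_t}{Y_t\phi_{t-1}}$.} The vector $x_t$ is within $\sqrt\delta$ of $X^r_t$. By the minimality of $r$, the projection of $\phi_{t-1}$ onto $\mathcal T^{r-1}_{t-1}$ has norm at most $\eta$. Also $\|Y_t\|\le2+2k\le2T$. By~\eqref{fresh},
\[
|\ip{x_t}{Y_t\phi_{t-1}}|\le2/T+2T(\sqrt\delta+2\eta)=O(T^{-1/2}).
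\]
On the other hand, consider the terms of~\eqref{Y}. A sample that has already failed contributes at most $4\eta$ in modulus. A sample that passes stage $t$ satisfies
\[
|\ip{x_t}{Z_{z,t}\phi_{t-1}}-1|\le12\delta,\qquad \|(I-\Pi_{z,t})\phi_{t-1}\|^2\le12\delta .
\]
Since $|\rho_t|\le\delta$, it contributes at most $13\delta+4\sqrt{12\delta}\le27\sqrt\delta$. Therefore
\[
\ip{x_t}{Y_t\phi_{t-1}}\ge1-\delta-27T\sqrt\delta=1-O(T^{-1/2}),
\]
which is a contradiction.
\end{proof}

\subsection{The Data-Dependent Part of the Loss}
Fix a smooth function $S:\R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Put
\[
a(s)=\sqrt{s_+}\,S(s),\qquad \kappa(s)=S\Big(\frac{s-1}2\Big),\qquad B(q)=\frac q{1+q}.
\]
We use the rescaled variable $h=(\ell^tx_t)_{t\le T}$ and regard $x$ as a function of $h$. For matrices $G=(G_t)_t$ of the same sizes as $\Theta$, for $i\in\{1,2\}$, and for each \emph{level} $j=1,\dots,J$, define
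\begin{align*}
g^G_t(h)&=1-\big(1-S(\|x_t\|-2)\big)\exp\big(-(\ip{x_t}{G_t\phi_{t-1}}-1)^2\big)\in[0,1],\\
q^G_{i,j}(h)=&\sum_{t\equiv i,\ \nu t\le j+4}4^j\ell^{2t}g^G_t(h).
\end{align*}
We say that level $j$ \emph{includes} stage $t$ if $\nu t\le j+4$, that is, if $2^j\ell^t\ge1/16$.

Level $j$ will store $h$ at resolution $2^{-j}$. For $u$ in the space of $h$, let
\[
e(u)=(\cos\ip\omega u,\ \sin\ip\omega u),
\]
viewed as an element of the Hilbert space $\mathcal E$ of square-integrable functions of a standard Gaussian vector $\omega$. Then $\ip{e(u)}{e(u')}=\exp(-\|u-u'\|^2/2)$. The map $\mathrm De(u)$ is an isometry, and the derivatives of $e$ up to order four are bounded by absolute constants.

Suppose that $y\in\mathcal E$ is within a small absolute distance $r_0$ of some $e(u_0)$. All $u$ with $\|y-e(u)\|\le r_0$ lie within $Cr_0$ of $u_0$. On the ball of twice that radius, the Hessian of $\frac12\|y-e(u)\|^2$ is $I-\ip{y-e(u)}{\mathrm D^2e(u)}\succeq I/2$. So there is a unique minimizer $\pi(y)$. By the implicit function theorem, its first three derivatives are bounded by absolute constants. Put
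\[
\gamma(y)=1-S\big(4\|y-e(\pi(y))\|^2/r_0^2\big),
\]
and extend $\gamma$ by zero to the rest of $\mathcal E$.

On the Hilbert space $\mathcal Y=\R\oplus\mathcal E^J$, write $y=(y_0,y_1,\dots,y_J)$, $\tau=y_0/K$ and $\hat y_j=y_j/a(\tau-j)$. Define
\begin{equation}\label{H}
H^G_i(y)=\sum_{j=1}^J\kappa(\tau-j)\,\gamma(\hat y_j)\Big[2B\big(q^G_{i,j}(2^{-j}\pi(\hat y_j))\big)-\tfrac12\Big].
\end{equation}
A term is zero whenever $\kappa$ or $\gamma$ vanishes.

\begin{lemma}\label{smooth}
If $\|G_t\|\le4$ for all $t$, then $|H^G_i|\le2J$ and $\|\nabla H^G_i\|\le CK$. The second and third derivatives of $H^G_i$ are bounded by $C$.
\end{lemma}
\begin{proof}
We first claim that, with derivatives taken in $h$,
\begin{equation}\label{dphi}
\|\mathrm D^k\phi_t\|\le(C_0M\ell^{-t})^k,\qquad k=1,2,3,
\end{equation}
for an absolute constant $C_0$. The vector $s_t$ is a function of $(x_t,\phi_{t-1})$ with bounded derivatives. Since $C_0M\ell\le1$, the claim for $t-1$ gives $\|\mathrm D^ks_t\|\le C\ell^{-tk}$, with $C$ independent of $C_0$. The product rule for the $2M$ unit factors of $\phi_t$ then gives~\eqref{dphi}.

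Along a unit direction $\xi=(\xi_t)_t$, the $k$-th derivative of $g^G_t$ is therefore at most $C\ell^{-tk}c_t^k$ in modulus. Here $c_t=\|\xi_t\|+C_0M\ell$, so $\sum_tc_t^2\le3$. Put $q(u)=q^G_{i,j}(2^{-j}u)$. For $k=2,3$, its $k$-th derivative is at most $C\sum_t(2^j\ell^t)^{2-k}c_t^k\le C$, where the sum is over included stages. Since $q\ge0$, the Hessian bound gives $\|\nabla q\|\le C\sqrt q$. As $|B^{(k)}(q)|\le C(1+q)^{-k-1}$, the first three derivatives of $B\circ q$ are bounded.

Now take a unit direction $(\xi_0,\dots,\xi_J)$ in $\mathcal Y$. Term $j$ of~\eqref{H} vanishes unless $s=\tau-j\ge1$ and $\|\hat y_j\|\le2$. In that region $a(s)=\sqrt s$, and the $k$-th derivative of the term is at most $C(\|\xi_j\|s^{-1/2}+s^{-1})^k$. Summing over $j$ gives $C\ln J\le CK$ for $k=1$ and $C$ for $k=2,3$. The bound on $|H^G_i|$ is immediate.
\end{proof}

For a sample $Z$ of type $i$, we use the function $H^Z_i$. If some $\|Z_t\|>4$, we first replace all $Z_t$ by zero, so that Lemma~\ref{smooth} always applies. The next lemma says that these functions are nearly unbiased.

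\begin{lemma}\label{bias}
Fix regular $\Theta_1,\dots,\Theta_T$ and put $E_i=H^\Theta_i-\E_ZH^Z_i$. Then $\|\nabla E_i\|\le CT^{-4}$ and $\|\mathrm D^2E_i\|\le CT^{-4}$ everywhere.
\end{lemma}
\begin{proof}
Fix $h$. The projection $\Pi_t$ is independent of $\Xi_t$. So, with probability at least $1-2\eta$, all $\Xi_t$ are regular and $|\ip{x_t}{\Xi_t\Pi_t\phi_{t-1}}|\le\eta$ whenever $\|x_t\|\le3$. Work on this event.

Let $t^*$ be the first stage $t\equiv i$ with $\|x_t\|>3$ or $|\rho_t|>\delta/2$, and let $t^*=\infty$ if there is none. We claim that $\|(I-\Pi_t)\phi_{t-1}\|\le2\eta$ for every stage $t\le t^*$. This holds for $t=1$. If it holds at a stage $t\equiv i$ with $\|x_t\|\le3$, then
\begin{equation}\label{close}
|\ip{x_t}{(Z_t-\Theta_t)\phi_{t-1}}|\le13\eta .
\end{equation}
Hence, for $t<t^*$, both $|\ip{s_t}{A_ts_t}|$ and $\ip{s_t}{A'_ts_t}$ are at most $\delta/2$. Lemma~\ref{test} gives the claim for $t+1$.

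By~\eqref{close}, $|g^Z_t-g^\Theta_t|\le C\eta$ for $t\equiv i$ and $t\le t^*$. (If $\|x_t\|>3$, both values equal $1$.) If level $j$ includes $t^*$, then $q^\Theta_{i,j}\ge4^j\ell^{2t^*}\delta^2/8$, while the later stages contribute at most $2\cdot4^j\ell^{2t^*+2}$ to either sum. In all cases,
\[
|q^Z_{i,j}-q^\Theta_{i,j}|\le C4^J\eta+16\ell^2\delta^{-2}q^\Theta_{i,j}.
\]
We have $|B(q')-B(q)|\le|q'-q|/(1+q)$, $\ell^2\delta^{-2}\le T^{-14}$ and $J=O(T\ln T)$. Thus $\E|B(q^Z_{i,j})-B(q^\Theta_{i,j})|\le CT^{-14}$, uniformly in $h$.

The points $2^{-j}\pi(\hat y_j)$ in~\eqref{H} do not depend on $Z$, so $\sup|E_i|\le T^{-12}$. By Lemma~\ref{smooth}, $\|\mathrm D^3E_i\|\le C$. Taylor's formula along any line, with steps $\pm T^{-4}$, now bounds the first two derivatives by $CT^{-4}$.
\end{proof}

\subsection{A Public Penalty}
We next force all levels to encode the same $h$, without creating new stationary points. Define a compact convex set and an embedding by
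\begin{gather*}
\Omega=\{p=(h,\tau):\ \|x_t\|\le2\text{ for all }t,\ 3\le\tau\le J\},\\
P(h,\tau)=\big(K\tau,\ (a(\tau-j)\,e(2^jh))_{j\le J}\big)\in\mathcal Y.
\end{gather*}
Call a direction $v$ \emph{feasible} at $p$ if $p+sv\in\Omega$ for small $s>0$. Define
\[
V(y)=\min_\mu\ \big\{2\|y-\E_\mu P\|^2+\E_\mu\|P-\E_\mu P\|^2\big\}\ge0,
\]
where $\mu$ ranges over the probability measures on $\Omega$. The minimum exists by compactness. The function $V$ does not depend on $\Theta$.

\begin{lemma}\label{pen}
The gradient of $V$ is $12$-Lipschitz. It equals $4(y-\bar y)$ for a point $\bar y$ in the closed convex hull of $P(\Omega)$.If $\|\nabla V(y)\|\le c/K$, then $\bar y=P(p)$ for a unique $p=p(y)\in\Omega$. Moreover, $\ip{\nabla V(y)}{\mathrm DP(p)v}\le0$ for every $v$ feasible at $p$.
\end{lemma}
\begin{proof}
Write $\bar y=\E_\mu P$. The objective equals $\|2y-\bar y\|^2+\E_\mu\|P\|^2-2\|y\|^2$. The least value of $\E_\mu\|P\|^2$ for a given $\bar y$ is convex and lower semicontinuous in $\bar y$. So the optimal $\bar y$ is a proximal map applied to $2y$. This gives the first two assertions.

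Put $u=2y-\bar y$, $g=u-\bar y=\nabla V(y)/2$ and $r=\dist(u,P(\Omega))$. By the optimality condition in $\mu$, an optimal $\mu$ is supported on points $p$ with $\|u-P(p)\|=r$. We call these \emph{nearest points}. Each satisfies
\begin{equation}\label{vi}
\ip{u-P(p)}{\mathrm DP(p)v}\le0\quad\text{for all feasible }v .
\end{equation}
It remains to show that the nearest point is unique if $r\le r_1$, for a small absolute constant $r_1$, and that $\|g\|\ge c/K$ if $r>r_1$.

Let $p=(h,\tau)$ and $p'=(h',\tau')$ be nearest points, labeled so that $\tau\le\tau'$. Write $P,P'$ for their images. Then
\begin{equation}\label{split}
\|P-P'\|^2=K^2(\tau-\tau')^2+\sum_j\big(a(\tau-j)-a(\tau'-j)\big)^2+\Gamma,
\end{equation}
where
\[
\Gamma=\sum_j\Gamma_j,\qquad \Gamma_j=a(\tau-j)\,a(\tau'-j)\,d_j,\qquad d_j=2-2e^{-4^j\|h-h'\|^2/2}.
\]
Note that $\Gamma\le4r^2$ and that $d_j$ is nondecreasing in $j$.

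\emph{Small $r$.} For $j=\lfloor\tau\rfloor-1$ we have $\Gamma\ge d_j$. Hence $|\tau-\tau'|+2^\tau\|h-h'\|\le C\|P-P'\|$. In the coordinates $(2^\tau h,\tau)$, with the factor $2^\tau$ frozen at $p$, the second derivatives of $P$ near $p$ are bounded by $C$. This is because $\sum_ja''(\tau-j)^2\le C$ and all other sums involved are dominated by geometric series. Using the equality of the two distances, then~\eqref{vi} and Taylor's formula,
\[
\|P'-P\|^2=2\ip{u-P}{P'-P}\le Cr\|P'-P\|^2 .
\]
For $r\le r_1$ this gives $P=P'$, and hence $p=p'$.

\emph{Large $r$.} Let $r>r_1$. Put $\beta^2=\sup_\tau\sum_ja'(\tau-j)^2$, so that $\beta^2\le CK$. Apply~\eqref{vi} in the $\tau$ direction at both $p$ and $p'$, and add. This gives $K^2(\tau-\tau')^2\le2r\beta|\tau-\tau'|$, that is,
\begin{equation}\label{dtau}
|\tau-\tau'|\le2r\beta/K^2 .
\end{equation}
We may assume $\|g\|\le r/2$. Since $r^2=\|g\|^2+\E\|P-\bar y\|^2$, two independent points drawn from $\mu$ satisfy $\E\|P-P'\|^2\ge3r^2/2$. By~\eqref{dtau}, the first two terms of~\eqref{split} are $O(r^2/K)$. Therefore $\E\Gamma\ge r^2$.

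No nearest point has $\tau=3$. Otherwise,~\eqref{dtau} would put the images of all nearest points within $O(r/\sqrt K)$ of the image of the face $\tau=3$. That image has diameter $O(\ell)$, which contradicts $\E\|P-P'\|^2\ge3r^2/2$.

Decreasing $\tau$ is thus feasible at every nearest point, so $\ip{P-u}{\partial_\tau P}\le0$. Write $\partial=\partial_\tau+\partial_{\tau'}$. Averaging gives
\begin{equation}\label{avg}
\tfrac14\E\,\partial\|P-P'\|^2=\E\ip{P-\bar y}{\partial_\tau P}\le\ip g{\E\,\partial_\tau P}\le2K\|g\| .
\end{equation}
We bound the left side from below, term by term in~\eqref{split}. The first term has derivative zero. The derivative of the second is at least $-4\beta^2|\tau-\tau'|\ge-Cr/\sqrt K$. For the third, the inequality $a'(s)\ge a(s)/(2s)$ gives
\[
\partial\Gamma\ge\sum_{j<\tau}\frac{\Gamma_j}{2(\tau-j)} .
\]
Let $s_0=C_1(1+r)$, with $C_1$ a large absolute constant. If $\tau-j>s_0$, monotonicity gives $4r^2\ge\Gamma\ge c\,d_js_0^2$, so $d_j\le1/10$. It follows that $d_{j-1}\le d_j/3$ and $\Gamma_{j-1}\le\Gamma_j/2$. Hence the levels with $\tau-j\le s_0+1$ carry at least half of $\Gamma$, and $\partial\Gamma\ge c\,\Gamma/(1+r)$. Since $r>r_1$, we obtain $\E\,\partial\Gamma\ge cr$. For large $T$,~\eqref{avg} now gives $\|g\|\ge c/K$.
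\end{proof}

\subsection{Stationary Points Encode Solutions}
The set $P(\Omega)\cup\{\mathrm DP(p)v:p\in\Omega,\ \|v\|\le1\}$ is compact. Fix a finite-dimensional subspace $\mathcal Y_0\subset\mathcal Y$ that is within $K^{-4}$ of each of its points. This subspace does not depend on $\Theta$ and will be our model space $\R^d$. Put
\[
H=\tfrac12(H_1^\Theta+H_2^\Theta),\qquad \Phi=K^3V+H,\qquad F=\Phi|_{\mathcal Y_0}.
\]

\begin{lemma}\label{stat}
Let all $\Theta_t$ be regular. If $y\in\mathcal Y_0$ and $\|\nabla F(y)\|\le K^{-2}$, then $p(y)=(h,\tau)$ is defined, and the corresponding $x$ is a solution.
\end{lemma}
\begin{proof}
The vector $\nabla F(y)$ is the projection of $\nabla\Phi(y)$ onto $\mathcal Y_0$, and $\nabla V(y)$ is within $4K^{-4}$ of $\mathcal Y_0$. So Lemma~\ref{smooth} gives $\|\nabla V(y)\|\le CK^{-2}$ and $\|\nabla\Phi(y)\|\le CK$. By Lemma~\ref{pen}, the point $p=p(y)$ exists and $\|y-P(p)\|\le CK^{-2}$.

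Drop the superscript $\Theta$, and consider
\[
W(h,\tau)=H(P(h,\tau))=\sum_j\kappa(\tau-j)\big[B(q_{1,j}(h))+B(q_{2,j}(h))-\tfrac12\big].
\]
Suppose that $x$ is not a solution. We claim that there is a feasible $v=(v_h,v_\tau)$ with
\begin{equation}\label{desc}
\|v\|\le1,\qquad 2^\tau\|v_h\|\le C,\qquad \mathrm DW(p)v\le-c .
\end{equation}
Given the claim, $\xi=\mathrm DP(p)v$ has norm at most $CK$. Lemmas~\ref{smooth} and~\ref{pen} give $\ip{\nabla\Phi(y)}\xi\le-c+C/K$. But $\xi$ is within $K^{-4}$ of $\mathcal Y_0$, so $\ip{\nabla\Phi(y)}\xi\ge-C/K$. This is a contradiction for large $T$.

To prove the claim, put $q_j=q_{1,j}+q_{2,j}$. A stage is first included with weight $4^{-4}$, so $4q_j\le q_{j+1}\le4q_j+4^{-4}$. The $j$-th bracket of $W$ is at most $-1/4$ if $q_j\le1/4$, and at least $1/4$ if $q_j\ge6$.

Let $j_0=\lfloor\tau\rfloor-2$. Only levels $j\le j_0+1$ contribute to $W$. Only levels $j_0$ and $j_0+1$ contribute to $\partial_\tau W$, and their nonnegative weights $\kappa'(\tau-j)$ sum to at least $c$.

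\emph{Case $q_{j_0}\le1/32$.} Here $\partial_\tau W\le-c$. If $\tau=J$, then $j_0=\nu(T+1)$ and $g_t\le\ell^2/32$ for all $t$, which makes $x$ a solution. So $\tau<J$, and $v=(0,1)$ works.

\emph{Case $q_{j_0}\ge6$.} Here $\partial_\tau W\ge c$. Since $q_1=0$, we have $\tau>3$, and $v=(0,-1)$ works.

\emph{Case $1/32<q_{j_0}<6$.} On $\Omega$ we have $|\rho_t|\le5$ and $g_t=1-e^{-\rho_t^2}$, so $c\rho_t^2\le g_t\le\rho_t^2$. Put $\theta_t=\Theta_t\phi_{t-1}$. For each stage included in level $j_0$, let
\[
\dot x_t=|\rho_t|\Big(-2\operatorname{sign}(\rho_t)\frac{\theta_t}{\|\theta_t\|}-x_t\Big),
\]
and let $\dot x_t=0$ for the other stages. Take $v_h=(\ell^t\dot x_t)_t$ and $v_\tau=0$. This direction is feasible, $\|v\|\le1$, and $2^{j_0}\|v_h\|\le C\sqrt{q_{j_0}}\le C$. We have
\[
\mathrm Dg_t\,v_h=2\rho_te^{-\rho_t^2}\big(\ip{\theta_t}{\dot x_t}+\ip{x_t}{\Theta_t\,\mathrm D\phi_{t-1}v_h}\big).
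\]
For the included stages, $\|\theta_t\|\ge3/4$ gives $\rho_t\ip{\theta_t}{\dot x_t}\le-\rho_t^2/2$. So the first term makes a nonpositive contribution to $\mathrm DW(p)v$ at every level. At level $j_0$ it contributes at most $-c$, because $\kappa(\tau-j_0)\ge c$, $B'\ge1/49$ there, and $q_{j_0}>1/32$.

By~\eqref{dphi}, the second term contributes at most
\[
\sum_{j\le j_0+1}\ \sum_{t:\,\nu t\le j+4}CM\ell\,(2^j\ell^t|\rho_t|)\,(2^j\|v_h\|)\le CTM\ell\le C/T .
\]
Here we used $2^j\ell^t|\rho_t|\le C\sqrt{q_j}\le C$. This proves~\eqref{desc}.
\end{proof}

\subsection{The Learning Problem}
\emph{Distributions.} Divide the workers into two groups, of sizes $U_1=\lfloor U/2\rfloor$ and $U_2=U-U_1$. Put $\alpha_i=U/(2U_i)\le3/2$. Fix $\lambda\in(0,1]$ and regular $\Theta_1,\dots,\Theta_T$.

A loss of a worker in group $i$ is drawn as follows. With probability $1-\lambda$ it is $K^3V$. Otherwise it is \emph{informative} and equals $K^3V+(\alpha_i/\lambda)\tilde H$, where
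\[
\tilde H=\begin{cases}
H^Z_i\ \text{for a fresh sample $Z$ of type $i$},&\text{with probability }1-T^{-2},\\
\E_ZH^Z_i+T^2E_i,&\text{with probability }T^{-2}.
\end{cases}
\]
All functions are restricted to $\mathcal Y_0$. The rare second outcome removes the bias. Thus a worker in group $i$ has local objective exactly $K^3V+\alpha_iH^\Theta_i$, and the global objective is $F$.

By Lemmas~\ref{smooth} and~\ref{bias}, we always have $\|\nabla\tilde H\|\le CK$ and $\|\mathrm D^2\tilde H\|\le C$. Also $V(0)\le2\|P(0,3)\|^2\le CK^2$. The problem therefore satisfies the assumptions with
\[
\Delta_0=CTK,\qquad \sigma_0^2=CK^2/\lambda,\qquad
L_0=\begin{cases}CK^3&\text{under (W)},\\ CK^3/\sqrt\lambda&\text{under (M)},\\ CK^3&\text{under (I), if }\lambda=1.\end{cases}
\]
We take the target accuracy to be $\eps_0=K^{-2}$.

\emph{Hardness.} Suppose that $\lambda m\le T/100$, and consider an algorithm with $R\le T/8$ rounds. Draw $\Theta$ at random. By Markov's inequality and a union bound, with probability at least $0.95-1/T$ the shared dataset has at most $T/5$ informative losses and none of the rare kind. This event and the types of the samples are independent of $\Theta$, and we condition on them. The shared losses are then known functions of $k\le T/5$ samples $Z$.

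By~\eqref{H}, the value and gradient of $H^\Theta_i$ at $y$ are determined by the values and gradients of $g^\Theta_t$, for $t\equiv i$, at the points $2^{-j}\pi(\hat y_j)$. There are at most $J$ such points, and they depend only on $y$. At each of them, the value and gradient of $g^\Theta_t$ are determined by $\Theta_t\phi_{t-1}$ and $\Theta_t^\top x_t$.

So one local query can be simulated by $J$ probes, and one round by an odd phase followed by an even phase. If the algorithm succeeds, Lemma~\ref{stat} converts its output into a solution, by a map that does not depend on $\Theta$. Since $k+2R<T/2$, Lemma~\ref{game} applies. The probability that all $\Theta_t$ are regular and the algorithm succeeds is therefore at most $0.05+2/T$. Hence there is a regular $\Theta$ for which the success probability is less than $2/3$.

\emph{Scaling.} Replace every loss $f(w)$ by
\[
\frac{\eps^2L_0}{\eps_0^2L}\,f\Big(\frac{\eps_0L}{\eps L_0}\,w\Big).
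\]
The smoothness becomes $L$ and the target becomes $\eps$. Assumption~\ref{a1} holds if $n\ge L_0\Delta_0/\eps_0^2$ and $b\ge\sigma_0^2/\eps_0^2$. We will have $T\le n$, so $K\le\ln n$. With a suitable absolute constant $C_2$, put
\[
n'=\frac n{C_2\ln^8n},\qquad b'=\frac b{C_2\ln^6n}\ge1 .
\]
We have shown that more than $T/8$ rounds are necessary whenever $T>T_0$ is even and
\[
\lambda\ge\frac1{b'},\qquad \lambda m\le\frac T{100},\qquad
T\le\begin{cases}n'&\text{under (W), or under (I) with }\lambda=1,\\ n'\sqrt\lambda&\text{under (M)}.\end{cases}
\]
In each case let $T$ be the largest even integer allowed by the last inequality. It is at least half of the stated upper bound, as long as that bound is at least $2$.
\begin{enumerate}
\item Under (W), take $\lambda=1/b'$. The conditions hold for $m\le n'b'/200$.
\item Under (M), take $\sqrt\lambda=\min\{1,n'/(200m)\}$. The hypothesis on $m$, with $c$ small, ensures $\lambda\ge1/b'$ and $n'\sqrt\lambda>2T_0$. Then $\lambda m\le n'\sqrt\lambda/200\le T/100$, and
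\[
T\ge\tfrac12\min\{n',\,n'^2/(200m)\}.
\]
\item Under (I), take $\lambda=1$. The conditions hold for $m\le n'/200$.
\end{enumerate}
These are the three assertions of Theorem~\ref{t2}. \hfill$\square$

\end{document}
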